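\documentclass[12pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{\mathbb{T}}
\newcommand\e{\varepsilon}
\newcommand\cS{\mathcal{S}}
\newcommand\cN{\mathcal{N}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{hypo}{Assumption}
\newtheorem*{definition}{Definition}

\title{Geodesic webs and unique continuation for the Schr\"odinger equation on compact surfaces and generic compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask which closed subsets $\Sigma$ of a compact Riemannian manifold without boundary have the following property: unique continuation for the Schr\"odinger equation holds from every neighborhood of $\Sigma$, for all smooth complex time-dependent potentials. Our condition is that $\Sigma$ meet every \emph{web}, that is, every finite geodesic graph whose edge directions at each vertex lie in no closed half-space. It is necessary for every metric in dimension at least $2$. It is sufficient on every surface. In higher dimension, it is sufficient for generic metrics, for metrics of strictly positive or strictly negative sectional curvature, and on homogeneous manifolds of nonnegative curvature such as $\T^3$ and $S^2\times S^1$. In these cases, in dimension $2$ or $3$ and under geometric control, it also characterizes exact controllability for all such potentials.
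\end{abstract}

{\bf Key words.} Unique continuation, Controllability, Schr\"odinger equation, Carleman estimates, Geodesic graphs

\vspace{0.2cm}{\bf AMS subject classifications.} 35B60, 35Q41, 93B05, 93B07, 53C22

\tableofcontents

\section*{Introduction}

This article deals with global unique continuation for the equation
\begin{equation}\label{eq}
i\partial_tu+\Delta u=b_1(t,x)u+b_2(t,x)\overline u\quad\text{on }[0,T]\times M.
\end{equation}
Here $(M,g)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\geq2$, and the potentials $b_1,b_2$ are complex valued.

B.~Dehman, P.~G\'erard and G.~Lebeau \cite{DGL} on surfaces, and C.~Laurent \cite{La} on some manifolds of dimension $3$, stabilized and controlled the defocusing nonlinear Schr\"odinger equation from an open set $\omega$ under two hypotheses.

\begin{hypo}\label{GCC}
Geometric control: for some $T_0>0$, all geodesics of length $T_0$ meet $\omega$.
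\end{hypo}

\begin{hypo}\label{UC}
Unique continuation: for all $T>0$ and all smooth $b_1,b_2$, a smooth solution of \eqref{eq} which vanishes on $[0,T]\times\omega$ vanishes identically.
\end{hypo}

The first one is a statement about geodesics, and it gives the controllability of the free equation (G.~Lebeau \cite{Le}). The second one has no apparent geometric meaning, and both papers ask how it is related to the first.

The known sufficient conditions for Assumption \ref{UC} require a pseudoconvex weight to be given: see R.~Lascar and C.~Zuily \cite{LZ}, V.~Isakov \cite{Is}, L.~Baudouin and J.-P.~Puel \cite{BP}, and, for weak pseudoconvexity, A.~Mercado, A.~Osses and L.~Rosier \cite{MOR}. In \cite{La}, such weights are found for particular open sets of $\T^3$, $S^3$ and $S^2\times S^1$. In the other direction, there are local counterexamples \cite{LZ} and a semiglobal one in the plane, due to H.~Takase \cite{Ta}. The recent preprint \cite{Inv} shows, by a construction in a planar domain with Gevrey potentials, that geometric control does not imply unique continuation; see also \cite{LLZ} for waves. The problem disappears if the potentials are Gevrey $2$ in time, since any nonempty open set is then enough (S.~Filippas, C.~Laurent and M.~L\'eautaud \cite{FLL}). For analytic nonlinearities, C.~Loyola \cite{Lo} bypasses Assumption \ref{UC} by propagating analyticity in time.

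Our purpose is to identify the geometric content of Assumption \ref{UC}. The objects that $\omega$ has to meet turn out to be finite graphs.

\begin{definition}
A \emph{web} consists of a nonempty finite set of points of $M$, the vertices, and of finitely many embedded geodesic arcs joining pairs of vertices, the edges, with the following property. For every vertex $x$ and every $\nu\in T_xM\setminus\{0\}$, some edge leaves $x$ in a direction $n$ such that $n\cdot\nu>0$.
\end{definition}

Edges may cross, and we identify a web with the union of its edges. There is no web in a Euclidean ball, in a hemisphere or in a slab of a flat torus, while every neighborhood of a great circle of $S^d$ contains one.

We say that $(M,g)$ is \emph{admissible} in each of the following cases:
\begin{itemize}
\item[(a)] $d=2$, and $g$ is arbitrary;
\item[(b)] $g$ belongs to a certain residual set $\mathcal G$ of the space of smooth metrics on $M$, defined in Section \ref{sgeneric};
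\item[(c)] the sectional curvature is everywhere positive, or everywhere negative;
\item[(d)] the sectional curvature is nonnegative and the isometry group is transitive.
\end{itemize}
The flat tori, $S^3$ and $S^2\times S^1$ considered in \cite{La} all belong to case (d).

\begin{theorem}\label{main}
Let $(M,g)$ be admissible and let $\Sigma\subset M$ be closed. Every open neighborhood of $\Sigma$ satisfies Assumption \ref{UC} if and only if $\Sigma$ meets every web.
\end{theorem}

This follows by applying the next two theorems to $U=M\setminus\Sigma$. The first one holds for every metric.

\begin{theorem}\label{thmnon}
Let $(M,g)$ be arbitrary, and let $U$ be an open set containing a web. There exist a compact neighborhood $K\subset U$ of this web and complex valued functions $u,V\in C^\infty(\R\times M)$, $2\pi$-periodic in time, such that
$$i\partial_tu+\Delta u=Vu,\qquad \supp u(t,\cdot)=K\quad\text{for every }t\in\R.$$
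\end{theorem}

The \emph{spatial support} of a solution $u$ of \eqref{eq} is the smallest closed set $Z\subset M$ such that $u=0$ on $[0,T]\times(M\setminus Z)$.

\begin{theorem}\label{thmuni}
Let $(M,g)$ be admissible, and let $u\in C([0,T],H^1)$ be a nonzero solution of \eqref{eq} with $b_1,b_2\in L^\infty$. Then every open neighborhood $U$ of the spatial support of $u$ contains a web. In cases (b) and (c), it is enough that $b_1,b_2\in L^\infty([0,T],L^{p})$ with $p=\max(d,3)$.
\end{theorem}

The last statement bears on another question of \cite{La}: is unique continuation for $H^1$ solutions and $L^\infty L^3$ potentials really stronger than Assumption \ref{UC}? In dimension $3$ and in cases (b) and (c), which include $S^3$, Assumption \ref{UC} for $\omega$ implies this property for every neighborhood of $\overline\omega$.

We next give the consequences for the control system
\begin{equation}\label{eqcontrol}
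i\partial_tv+\Delta v=V(t,x)v+\mathbf 1_\omega f\quad\text{on }[0,T]\times M,\qquad f\in L^2([0,T]\times M).
\end{equation}

\begin{theorem}\label{thmcontrol}
Let $(M,g)$ be admissible, of dimension $2$ or $3$. Let $\Sigma$ be a closed set which meets every complete geodesic. The following are equivalent:
\begin{itemize}
\item[(i)] $\Sigma$ meets every web;
\item[(ii)] system \eqref{eqcontrol} is exactly controllable in $L^2(M)$ for every open neighborhood $\omega$ of $\Sigma$, every $T>0$ and every smooth complex $V$.
\end{itemize}
\end{theorem}

Finally, we compare the two assumptions. The first part of the next result extends the negative answer of \cite{Inv} to all compact manifolds, with smooth potentials.

\begin{theorem}\label{thmlink}
(i) On every $(M,g)$, there is an open set $\omega$ which satisfies Assumption \ref{GCC} and not Assumption \ref{UC}. Both $T_0$ and the volume of $M\setminus\omega$ can be taken arbitrarily small. For a suitable smooth complex time-periodic $V$, system \eqref{eqcontrol} is not approximately controllable in any time.

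(ii) If the sectional curvature is positive and $\omega$ satisfies Assumption \ref{UC}, then every open neighborhood of $\overline\omega$ satisfies Assumption \ref{GCC}.
\end{theorem}

The absence of webs is a weaker condition than the existence of a strictly convex function. Such a function cannot reach a maximum on a web. On the other hand, in negative curvature, a thin tube around a simple closed geodesic carries no strictly convex function and contains no web.

We do not prove Theorem \ref{thmuni} for every metric when $d\geq3$. For an arbitrary metric, we only obtain a web after an arbitrarily small conformal change (Proposition \ref{propconf}). We also leave aside the borderline open sets $\omega$ whose closure meets every web while no compact subset of $\omega$ does.

Let us describe the proofs. Theorem \ref{thmnon} uses the classical scheme of L.~H\"ormander \cite{Ho}, S.~Alinhac \cite{Al} and \cite{LZ}: one superposes approximate solutions of growing frequency and corrects the error on the zero set of the sum. Here the boundary of the support has corners, and no global phase is available on it. We therefore use many Gaussian packets with unrelated phases, and random coefficients make the zeros of their sum nondegenerate. This is close in spirit to the quantitative transversality of S.~Donaldson \cite{Do}.

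For Theorem \ref{thmuni}, a Carleman estimate gives a maximum principle for the spatial support. The estimate only asks the level sets of the weight to be weakly convex, which is less than the weak pseudoconvexity of \cite{MOR,La}; we need this on surfaces. We then take a local convex hull of the support, and show that it provides either a web or a weight violating the maximum principle.

\bigskip

Throughout, $L=i\partial_t+\Delta$ and $A_s=\{x:\dist(x,A)<s\}$. The gradient $\nabla$ acts in space only, and the scalar product is extended $\C$-bilinearly. The positive constants $c$ and $C$ may change from line to line.

\section{Some properties of webs}

\subsection{How to find a web}

Fix $r>0$ so small that balls of radius at most $10r$ are strongly convex normal neighborhoods. For a unit vector $\nu\in T_xM$, set
$$\ell_{x,\nu}(y)=\nu\cdot\exp_x^{-1}y .$$
This function has no critical point in $B(x,r)$. At $x$, its gradient is $\nu$ and its Hessian is $0$. We say that $\nu$ \emph{supports} a set $A$ at $x$ if $\ell_{x,\nu}\leq0$ on $A\cap B(x,r)$. We denote by $\sigma(A)$ the set of points of $M$ at which no unit vector supports $A$.

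\begin{lemma}\label{lmsigma}
(i) The set $\sigma(A)$ is open and $\sigma(\overline A)=\sigma(A)$. If $K\subset\sigma(A)$ is compact, then $K\subset\sigma(P)$ for a finite set $P\subset A$. This inclusion persists under small perturbations of the points of $P$ and of the metric.

(ii) The Lebesgue density points of $A$, and in particular its interior points, belong to $\sigma(A)$.

(iii) If $p\in\overline A$, $y$ is interior to $A$ and $\dist(p,y)<r$, then the open geodesic segment $]p,y[$ lies in $\sigma(A)$.
\end{lemma}

\begin{proof}
The conditions $\dist(x,y)<r$ and $\ell_{x,\nu}(y)>0$ are open in $(x,\nu,y,g)$, and the unit sphere bundle over a compact set is compact. This gives (i). The set $\{\ell_{x,\nu}>0\}$ has density $1/2$ at $x$, which gives (ii). For (iii), let $x\in\,]p,y[$. If $\nu$ is not normal to the segment, $\ell_{x,\nu}$ is positive at $p$ or at $y$. If it is normal, $\ell_{x,\nu}$ vanishes at $y$ and takes positive values arbitrarily near $y$.
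\end{proof}

Given an open set $O$ and $A\subset O$, define an increasing sequence by $A^{(0)}=A$ and $A^{(n+1)}=A\cup(O\cap\sigma(A^{(n)}))$. The \emph{hull} of $A$ is the open set
$$G(A)=\bigcup_nO\cap\sigma(A^{(n)}).$$
By Lemma \ref{lmsigma} (i),
\begin{equation}\label{hull}
G(A)=O\cap\sigma\big(A\cup G(A)\big).
\end{equation}

\begin{lemma}\label{lmweb}
(i) If $K\subset G(A)$ is compact, there is a finite set $P\subset A\cup G(A)$ such that $K\cup(P\setminus A)\subset\sigma(P)$.

(ii) If $A\subset O$ is compact, nonempty and contained in $G(A)$, then $O_r$ contains a web. This is the case in particular if $A\subset\sigma(A)$.
\end{lemma}

\begin{proof}
For some $n$, there is a finite set $P_n\subset A^{(n)}$ with $K\subset\sigma(P_n)$. Given a finite set $P_j\subset A^{(j)}$ with $j\geq1$, choose a finite set $P_{j-1}\subset A^{(j-1)}$ with $P_j\setminus A\subset\sigma(P_{j-1})$. Then $P=P_0\cup\dots\cup P_n$ satisfies (i). With $K=A$, we get $P\subset\sigma(P)$. Joining all pairs of points of $P$ at distance less than $r$ gives a web.
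\end{proof}

\subsection{Thickening of a web}

\begin{lemma}\label{lmtrap}
Let $U$ be an open set containing a web $W$. There are real functions $\rho_1,\dots,\rho_J\in C^\infty(M)$ such that, with $\rho=\max_j\rho_j$ and $D=\{\rho>0\}$, we have $W\subset D\subset\overline D\subset U$ and
\begin{equation}\label{trap}
\rho_j(x)=\rho(x)=0\ \Longrightarrow\ d\rho_j(x)\neq0\ \text{ and }\ \Hess\rho_j(e,e)>0\text{ for some }e\in\ker d\rho_j(x).
\end{equation}
\end{lemma}

\begin{proof}
There is $c_0\in\,]0,1[$ such that, for every vertex and every tangent vector $X$ at this vertex, some edge leaves it in a unit direction $n$ with $X\cdot n\geq c_0|X|$. Let $\vartheta\geq0$ be smooth on $\R$, zero on $]-\infty,0]$, with $\vartheta(t)\geq t^2-c_0^2/2$ for $t\geq0$.

Let $(s,y)\in\R\times\R^{d-1}$ be Fermi coordinates near the $j$-th edge $[0,l]\times\{0\}$. For $\Lambda$ large and then $\e$ small, set
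$$k(s)=\frac{\cosh\Lambda(s-l/2)}{\cosh(\Lambda l/2)},\qquad
\rho_j=k(s)^2-\frac{|y|^2}{\e^2}-\vartheta\Big(-\frac s\e\Big)-\vartheta\Big(\frac{s-l}\e\Big).$$
This function is positive on the edge, and $\{\rho_j\geq-1\}$ is within $O(\e)$ of the edge. We modify $\rho_j$ outside this set so as to extend it to $M$, keeping it negative there.

Consider a point where $\rho_j=0$ and $s\leq0$. Then $X=(s,y)/\e$, seen as a tangent vector at the vertex $s=0$, satisfies $|X|^2\leq1+c_0^2$. Choose an edge, of index $i$ and direction $n$, with $X\cdot n\geq c_0|X|$. Fermi coordinates and normal coordinates agree to first order at the vertex. So at our point, uniformly as $\e\to0$,
$$\rho_i=1-|X|^2+(X\cdot n)^2+o(1)\geq c_0^4+o(1)>0.$$
The same holds at the other end. Hence $\rho_j=\rho=0$ forces $0<s<l$ and $|y|=\e k(s)$.

Near such a point, $\rho_j$ is the product of $f=\e k(s)-|y|$ by a smooth positive function. The vector $e=(1,\e k'(s)y/|y|)$ belongs to $\ker df$. The Christoffel symbols vanish on $\{y=0\}$, so that
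$$\Hess f(e,e)=\e k''+O(|y|)\geq\e k\,(\Lambda^2-C),$$
where $C$ does not depend on $\Lambda$ once $\e$ is small. This is positive for large $\Lambda$.
\end{proof}

\section{Existence of solutions supported near a web}

We prove Theorem \ref{thmnon} with $K=\overline D$, where $D$ is given by Lemma \ref{lmtrap}. We may assume $\rho_j\leq1$ and $|\nabla\rho_j|\leq1$.

Let $\T=\R/2\pi\Z$. Denote by $\cS$ the algebra of smooth functions on $\T\times D$ of which each derivative (including order $0$) is $O(\rho^{-N})$ for some $N$. Denote by $\cN$ the ideal of those of which each derivative is $O(\rho^N)$ for every $N$. It is a Fr\'echet space. Since $\rho\leq\dist(\cdot,M\setminus D)$, the elements of $\cN$ extend by zero to smooth functions on $\T\times M$.

The solution will be measured against the weight
$$m=\sum_j\mathbf 1_{\{\rho_j>0\}}\,e^{-\rho_j^{-6}},\qquad e^{-\rho^{-6}}\leq m\leq Je^{-\rho^{-6}}.$$
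Since $s^{-7k}e^{-s^{-6}}$ is increasing for small $s>0$, we have $|\nabla^km|\leq C_k\rho^{-7k}m$. Thus $m\in\cN$ and $\log m\in\cS$.

\subsection{From an approximate solution to an exact one}

\begin{prop}\label{propdiv}
Let $f\in\cS$ satisfy
\begin{equation}\label{approx}
E:=m^{-1}L(mf)\in\cN,\qquad |f|+|\nabla f|\geq c\rho^{N}\ \text{ for some }N.
\end{equation}
Then there are $\alpha,V\in\cN$, with $|\alpha|\leq1/2$, such that $u=(1+\alpha)mf$ solves $Lu=Vu$.
\end{prop}

\begin{proof}
Let $Y$ be the operator $2\nabla f\cdot\nabla+E$. For $\alpha\in\cN$, we have
$$m^{-1}Lu=E+Y\alpha+f\,(L\alpha+2\nabla\log m\cdot\nabla\alpha).$$
It is therefore enough to find $\alpha\in\cN$ with $|\alpha|\leq1/2$ and $E+Y\alpha\in f\cN$.

Set $q=2(|\nabla f|^2+|f|^2)$, so that $1/q\in\cS$. Define elements of $\cN$ by
$$a_1=-E/q,\qquad a_{n+1}=-\frac{Ya_n}{(n+1)q}.$$
By Borel's lemma with values in a Fr\'echet space, there is $A\in C_0^\infty(\C,\cN)$ whose Taylor series at $z=0$ is $\sum_{n\geq1}a_n\overline z^{\,n}$. As $A$ vanishes at $z=0$, a cut-off in $z$ ensures $|A|\leq1/2$.

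We take $\alpha(t,x)=A(t,x,f(t,x))$, which belongs to $\cN$. By the chain rule, $E+Y\alpha$ is equal to $R(t,x,f(t,x))$ modulo $f\cN$, where
$$R=E+YA+2(\nabla f\cdot\nabla f)\,\partial_zA+q\,\partial_{\overline z}A$$
and $Y$ acts at fixed $z$. By the choice of the $a_n$, the function $R$ is flat at $z=0$. Moreover $R=E$ for large $|z|$. So $R/z$ is a smooth function from $\C$ to $\cN$, bounded with all its derivatives. Hence $R(t,x,f(t,x))\in f\cN$.
\end{proof}

\subsection{Local approximate solutions}

In normal coordinates centered at any point, $\Delta=g^{jk}(x)\partial_j\partial_k+\gamma^k(x)\partial_k$, where $(g^{jk}(x))=\mathrm{Id}+O(|x|^2)$. For $a,\mu>0$ and a function $\psi$ of $z=x/a$, we have $\Delta e^{\mu\psi}=\mu^2a^{-2}\mathcal E(\psi)e^{\mu\psi}$, with
$$\mathcal E(\psi)=g^{jk}(az)\big(\partial_j\psi\,\partial_k\psi+\mu^{-1}\partial_j\partial_k\psi\big)+\mu^{-1}a\,\gamma^k(az)\partial_k\psi.$$

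\begin{lemma}\label{lmformal}
There are $\e_0>0$ and constants $C_N$, $N\geq2$, depending only on $(M,g)$, with the following property. Let $\zeta\in\C^d$ with $|\zeta|=1$, and let $B$ be a complex symmetric matrix with $B\zeta=0$. If $a,\mu^{-1},|B|\leq\e\leq\e_0$, there is a polynomial $\psi$ such that, on $\{|z|\leq1\}$,
$$\|\psi-\zeta\cdot z-\tfrac12Bz\cdot z\|_{C^N}\leq C_N\e^2,\qquad\|\mathcal E(\psi)-\zeta\cdot\zeta\|_{C^N}\leq C_N\e^{N+1}.$$
\end{lemma}

\begin{proof}
Write $(a,\mu^{-1},B)=\e(a',\mu',B')$. We seek $\psi=\sum_{n=0}^N\e^n\psi_n$, with $\psi_0=\zeta\cdot z$ and $\psi_1=\frac12B'z\cdot z$, and we expand $\mathcal E(\psi)$ in powers of $\e$. The term of order $0$ is $\zeta\cdot\zeta$. The term of order $1$ is $2\zeta\cdot B'z=0$. For $2\leq n\leq N$, the term of order $n$ is $2\zeta\cdot\partial_z\psi_n+P_n$, where $P_n$ is a polynomial in $z$ determined by $\psi_0,\dots,\psi_{n-1}$. It vanishes if we take the polynomial
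$$\psi_n(z)=-\frac12\int_0^{\overline\zeta\cdot z}P_n(z-s\zeta)\,ds.$$
The center, the frame and $(\zeta,a',\mu',B')$ vary in a compact set, so Taylor's formula in $\e$ gives uniform bounds.
\end{proof}

For small $\delta>0$, fix integers $N(\delta)\geq2$ which tend to infinity as $\delta\to0$, so slowly that $C_{N(\delta)}\leq\delta^{-1/4}$.

\begin{prop}\label{proploc}
Let $y\in D$, with $\delta=\rho(y)$ small enough. In suitable normal coordinates $x$ centered at $y$, there are $d$ smooth functions $w_l=e^{\Psi_l(x)-i\lambda_lt}$, $0\leq l\leq d-1$, defined for $|x|\leq\delta^3$, with $\lambda_l\in\Z$ and the following properties. The constants do not depend on $y$.
\begin{itemize}
\item[(i)] We have $|\lambda_l|\leq C\delta^{-15}$ and, for $|\beta|\leq N(\delta)$,
$$|\partial^\beta\Psi_l|\leq C\delta^{-6-3|\beta|},\qquad|\partial^\beta(Lw_l/w_l)|\leq C\delta^{2N(\delta)-16-3|\beta|}.$$
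\item[(ii)] We have $|w_l|\leq Cm\exp(-c\delta^{-7}|x|^2)$.
\item[(iii)] For $|x|\leq\delta^7$, we have $|w_l|\geq cm$, and the determinant of the $d$ vectors $(1,\partial_1\Psi_l,\dots,\partial_{d-1}\Psi_l)$ has modulus at least $1$.
\end{itemize}
\end{prop}

\begin{proof}
Choose $j$ with $\rho_j(y)=\delta$. By \eqref{trap} and compactness, there is $\kappa>0$, independent of $y$, such that $|\nabla\rho_j(y)|\geq\kappa$ and $\Hess\rho_j(e,e)\geq2\kappa$ for a unit vector $e\perp\nabla\rho_j(y)$. Let $h=-\rho_j^{-6}$. Its gradient and Hessian at $y$ are
$$p=6\delta^{-7}\nabla\rho_j,\qquad Q=6\delta^{-7}\big(\Hess\rho_j-7\delta^{-1}d\rho_j\otimes d\rho_j\big).$$
We choose the frame so that $e_1,\dots,e_{d-1}$ span $p^\perp$, and we put $e_0=0$. With $\eta>0$ small and then $\Lambda$ large, both independent of $y$, set
$$\xi_l=\theta_l\Lambda\delta^{-15/2}(e+\eta e_l)\in p^\perp,\qquad\lambda_l=|\xi_l|^2-|p|^2.$$
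The factor $\theta_l=1+O(\delta^{15})$ is chosen so that $\lambda_l\in\Z$.

Fix $l$ and write $\xi=\xi_l$. We have $Q(\xi,\xi)\geq\kappa\Lambda^2\delta^{-22}$, whereas $|Q(p,p)|\leq C\delta^{-22}$ with $C$ independent of $\Lambda$. So, for $\Lambda$ large and fixed,
$$b:=\frac{Q(p,p)+Q(\xi,\xi)}{|p|^2+|\xi|^2}\in[c\delta^{-7},C\delta^{-7}].$$
The matrix $Q_1=Q-b\,\mathrm{Id}$ satisfies $Q_1p\cdot p=-Q_1\xi\cdot\xi$. This is the condition for the existence of a real symmetric matrix $Q_2$ with
$$Q_2\xi=Q_1p,\qquad Q_2p=-Q_1\xi.$$
We take the one whose quadratic form vanishes on $\{p,\xi\}^\perp$. We have $|Q_1|\leq C\delta^{-8}$, and $|Q_1\xi|\leq C\delta^{-7}|\xi|$ because $d\rho_j(\xi)=0$. Therefore $|Q_2|\leq C\delta^{-15/2}$. By construction, $(Q_1+iQ_2)(p+i\xi)=0$.

We apply Lemma \ref{lmformal} with $N=N(\delta)$ and
$$a=\delta^3,\qquad\mu=a|p+i\xi|,\qquad\zeta=\frac{p+i\xi}{|p+i\xi|},\qquad B=\frac{a^2}\mu(Q_1+iQ_2).$$
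Here $\mu$ is comparable to $\delta^{-9/2}$, so we can take $\e=C\delta^{5/2}$, and then $\mu C_N\e^2\leq C\delta^{1/4}$. Set $\Psi_l=h(y)+\mu\psi(x/a)$. Since $\mu^2a^{-2}\zeta\cdot\zeta=-\lambda_l$, we have
$$Lw_l/w_l=|p+i\xi|^2\big(\mathcal E(\psi)-\zeta\cdot\zeta\big),$$
and (i) follows.

The third derivatives of $h$ are $O(\delta^{-9})$ for $|x|\leq\delta^3$. Thus
$$\log|w_l|=h(y)+p\cdot x+\tfrac12Q_1x\cdot x+O(1)=h(x)-\tfrac b2|x|^2+O(1).$$
As $m\geq e^h$, this gives (ii). For $|x|\leq\delta^7$, both $\rho$ and $\rho_j$ lie in $[\delta-\delta^7,\delta+\delta^7]$. Hence $m\leq Ce^h$ and $|w_l|\geq cm$. On the same ball, $\partial_x\Psi_l=p+i\xi_l+O(\delta^{-3})$. The modulus of the determinant in (iii) is therefore equivalent to $(\eta\Lambda\delta^{-15/2})^{d-1}$ as $\delta\to0$.
\end{proof}

\subsection{Superposition}

\begin{proof}[Proof of Theorem \ref{thmnon}]
Let $k_0$ be large. For each $k\geq k_0$, choose a $2^{-7(k+1)}$-dense subset of $\{2^{-k-1}\leq\rho\leq2^{-k}\}$ with at most $C2^{7kd}$ points. To each of these points $y$, associate the $d$ functions
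$$\chi(x/\delta^3)\,w_l/m,\qquad0\leq l\leq d-1,$$
where $\chi\in C_0^\infty(\{|z|<1\})$ equals $1$ for $|z|\leq1/2$. Next, cover the compact set $\{\rho\geq2^{-k_0}\}$ by finitely many small coordinate balls, relatively compact in $D$. For each ball, add $d$ functions of $C_0^\infty(D)$ which are equal on it to $1,x_1,\dots,x_{d-1}$. Denote by $(f_\iota)$ the resulting countable family, and consider
$$f=\sum_\iota c_\iota f_\iota,\qquad c_\iota\in\C,\quad|c_\iota|\leq1.$$

On the support of a function attached to $y$, $\rho$ is comparable to $\delta=\rho(y)$. At a given point, at most $C\rho^{-7d}$ terms are nonzero. By Proposition \ref{proploc} (i) and (ii), it follows that $f\in\cS$. Notice that, for a fixed order of differentiation, the restriction $|\beta|\leq N(\delta)$ excludes only finitely many terms. By (ii), $|w_l|/m\leq Ce^{-c/\delta}$ where the cut-off is not locally constant. Together with (i), this gives $m^{-1}L(mf)\in\cN$.

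It remains to obtain the lower bound in \eqref{approx} for $\Theta=|f|+|\nabla f|$. Let the $c_\iota$ be independent and uniformly distributed in the unit disc, and fix $(t,x)\in\T\times D$. By (iii), or by the choice of the added functions, there are $d$ indices with the following property. When the other coefficients are frozen, $(f,\partial_1f,\dots,\partial_{d-1}f)(t,x)$ is a complex affine function of these $d$ coefficients, whose determinant has modulus at least $c$. (The derivatives of $\log m$ do not change the determinant in (iii).) Hence
$$\mathbb P\big(\Theta(t,x)\leq s\big)\leq Cs^{2d},$$
uniformly in $(t,x)$. Since $d+3/2<2d$, the integral $\int_{\T\times D}\Theta^{-d-3/2}$ has finite expectation. We fix coefficients for which it is finite.

The local Lipschitz constant of $\Theta$ is at most $C\rho^{-N_1}$, for some $N_1\geq1$. If $\Theta(t,x)\leq s\leq1$, then $\Theta\leq2s$ on a space-time ball of radius $cs\rho(x)^{N_1}$. So $s^{-d-3/2}(s\rho(x)^{N_1})^{d+1}\leq C$. We conclude that $\Theta\geq c\rho^{2N_1(d+1)}$.

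Proposition \ref{propdiv} now gives $u,V\in\cN$ with $Lu=Vu$, and we extend them by zero. Since $\Theta>0$, the function $f(t,\cdot)$ vanishes on no open subset of $D$. Therefore $\supp u(t,\cdot)=\overline D$.
\end{proof}

\section{A maximum principle for the support}

In this section, the metric is arbitrary. Let $u\in C([0,T],H^1)$ be a nonzero solution of \eqref{eq} with $b_1,b_2\in L^\infty([0,T],L^p)$, $p=\max(d,3)$. Let $Z$ be its spatial support.

\begin{prop}\label{propmax}
Let $\Omega\subset M$ be open, and let $\psi\in C^\infty(\Omega)$ be real, without critical point. Suppose that $\psi\leq0$ on $Z\cap\Omega$ and that $Y=\{x\in Z\cap\Omega:\psi(x)=0\}$ is compact and nonempty.
\begin{itemize}
\item[(i)] The restriction of $\Hess\psi$ to $\ker d\psi$ cannot be positive definite at all points of $Z\cap\Omega$.
\item[(ii)] If $b_1,b_2$ are bounded, it cannot be nonnegative at all points of $Z\cap\Omega$.
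\end{itemize}
\end{prop}

\begin{proof}
Assume the contrary. Choose an open set $\Omega'$ with $Y\subset\Omega'\Subset\Omega$, and let $\lambda$ and $\mathcal Q$ be given by Proposition \ref{carleman}. Let $\chi\in C_0^\infty(\Omega')$ be equal to $1$ near $Y$. There is $\eta\in\,]0,1[$ such that $e^{\lambda\psi}\leq1-\eta$ on $Z\cap\supp\nabla\chi$.

Let $t_0\in\,]0,T[$, and let $\chi_0\in C_0^\infty(]0,T[)$ be equal to $1$ near $t_0$. Take a smooth function $\theta(t)\leq0$, zero near $t_0$, with $\theta\leq-1$ on $\supp\chi_0'$. Set
$$\phi=e^{\lambda\psi}+\theta,\qquad q=\chi_0\chi u,\qquad v=e^{\tau\phi}q.$$
The function $[L,\chi_0\chi]u$ belongs to $L^2$ and is supported in $\{\phi\leq1-\eta\}$. So, for large $\tau$,
$$c\tau^3\|v\|_{L^2}^2+\tau\iint\mathcal Q(\nabla v)\leq C\big\|(|b_1|+|b_2|)v\big\|_{L^2}^2+Ce^{2\tau(1-\eta)}.$$
In case (ii), $\mathcal Q\geq0$ on the support of $v$, and the potential term is at most $C\|v\|_{L^2}^2$. In case (i), $\mathcal Q(\nabla v)\geq c|\nabla v|^2$, and the potential term is at most $C\|v\|^2_{L^2H^1}$ by the H\"older and Sobolev inequalities. In both cases it can be absorbed, and $\|v\|_{L^2}\leq Ce^{\tau(1-\eta)}$.

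Letting $\tau\to\infty$, we get $\chi u(t_0)=0$ on $\{e^{\lambda\psi}>1-\eta\}$. Thus $u(t_0)$ vanishes on a neighborhood of $Y$ which does not depend on $t_0$. This contradicts $Y\subset Z$.
\end{proof}

\begin{corollary}\label{corZ}
The set $Z$ has the following two properties.
\begin{itemize}
\item[(N)] If $f$ is smooth near $x\in Z$, $df(x)\neq0$ and $f|_Z$ has a local maximum at $x$, then $\Hess f(x)$ is not positive definite on $\ker df(x)$.
\item[(T)] Every open set which meets $Z$ meets it in a set of positive measure.
\end{itemize}
\end{corollary}

\begin{proof}
For (N), apply Proposition \ref{propmax} (i) to $f-f(x)-\dist(x,\cdot)^4$ on a small ball. Property (T) follows from the definition of $Z$.
\end{proof}

Closed sets with a maximum principle such as (N) are studied by B.~White \cite{Wh} in connection with minimal varieties.

\section{Unique continuation}

We prove Theorem \ref{thmuni}. Let $U$ be an open neighborhood of the spatial support $Z$. We take $r$ so small that $Z_{7r}\subset U$, and all hulls are relative to $O=Z_{5r}$. The webs given by Lemma \ref{lmweb} then lie in $U$.

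By (T), the density points of $Z$ are dense in $Z$. Using Lemma \ref{lmsigma}, we fix finitely many points $y_i\in Z$ and $r_0\in\,]0,r/10[$ such that
\begin{equation}\label{balls}
Z\subset\bigcup_iB(y_i,r/10),\qquad\bigcup_i\overline B(y_i,r_0)\subset\sigma(Z).
\end{equation}

\subsection{Generic metrics}\label{sgeneric}

\begin{prop}\label{propconf}
Let $g$ be arbitrary. There is $f\in C^\infty(M)$ such that, for every small $\eta>0$, the set $U$ contains a web for $g_\eta=e^{2\eta f}g$, and also for all metrics close enough to $g_\eta$.
\end{prop}

\begin{proof}
Let $\chi$ be smooth, with $\chi'<0$ on $[0,r^2/4[$ and $\chi=0$ on $[r^2/4,\infty[$. Set
$$f(x)=\int_Z\chi\big(\dist(x,y)^2\big)\,dy.$$
If $\nu$ supports $Z$ at a point $x\in Z$, then by (T)
\begin{equation}\label{push}
df(\nu)=-2\int_{Z\cap B(x,r)}\chi'\big(\dist(x,y)^2\big)\,\ell_{x,\nu}(y)\,dy<0.
\end{equation}

We claim that $Z\subset\sigma(Z)$ for the metric $g_\eta$ when $\eta>0$ is small. If not, there are $\eta_n\to0^+$ and vectors $\nu_n$ which support $Z$ at points $x_n\in Z$ for $g_{\eta_n}$. Let $\ell_n$ be the corresponding functions $\ell_{x_n,\nu_n}$. A subsequence of $(x_n,\nu_n)$ converges to a supporting pair for $g$. By \eqref{push}, $df(\nu_n)<0$ along this subsequence, for large $n$. On $\ker d\ell_n(x_n)$, the formula for a conformal change reads
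$$0=\Hess_{g_{\eta_n}}\ell_n=\Hess_g\ell_n+\eta_n(\nabla f\cdot\nabla\ell_n)\,g.$$
Since $\nabla\ell_n(x_n)$ is a positive multiple of $\nu_n$, the form $\Hess_g\ell_n$ is positive definite on $\ker d\ell_n(x_n)$. But $\ell_n|_Z$ has a local maximum at $x_n$, which contradicts (N).

By Lemma \ref{lmsigma} (i), there is a finite set $P\subset Z$ such that $P\subset Z\subset\sigma(P)$, for $g_\eta$ and for all nearby metrics. It is the set of vertices of a web contained in $U$.
\end{proof}

Let $\mathcal U$ be the family of finite unions of elements of a countable basis of open sets of $M$. For $U'\in\mathcal U$, let $\mathcal W(U')$ be the interior, in the $C^\infty$ topology, of the set of metrics for which $U'$ contains a web. The boundary of an open set is closed and nowhere dense. Hence
$$\mathcal G=\{g:\ g\notin\partial\mathcal W(U')\text{ for every }U'\in\mathcal U\}$$
is residual.

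Choose $U'\in\mathcal U$ with $Z\subset U'\subset U$. Proposition \ref{propconf}, applied to $U'$, shows that $g\in\overline{\mathcal W(U')}$. If $g\in\mathcal G$, then $g\in\mathcal W(U')$. This proves case (b).

\subsection{Positive or negative curvature}\label{scurv}

For a unit vector $\nu\in T_pM$, consider the disc $H=\{y\in B(p,r):\ell_{p,\nu}(y)=0\}$ and the function $\delta_H=\dist(\cdot,H)$. If $\nu$ supports a set at $p$, then $H$ does not meet the interior of this set.

We decrease $r$, in terms of $(M,g)$ only, so that the following holds. Near $x=\exp_p(\pm s\nu)$, $0<s<r$, the function $\delta_H$ is smooth, with $\delta_H(x)=s$ and $|\nabla\delta_H|=1$. Its Hessian at $x$ annihilates $\nabla\delta_H$. On $\ker d\delta_H$ it is given, in a parallel frame, by the solution $S(s)$ of the Riccati equation
$$S'+S^2+\mathcal R=0,\qquad S(0)=0,$$
where $\mathcal R$ is the Jacobi operator of the geodesic from $p$ to $x$. Thus $S(s)=-\int_0^s(\mathcal R+S^2)$ and $S(s)=O(s)$. So, for $r$ small, $S(s)$ is negative definite in positive curvature, nonpositive in nonnegative curvature, and positive definite in negative curvature.

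\medskip
\noindent\emph{Positive curvature.} Let $A=\{\dist(\cdot,Z)\leq r/2\}$, and suppose that $\nu$ supports $A$ at a point $p\in A$. The corresponding disc $H$ avoids the interior of $A$, so $\delta_H\geq r/2$ on $Z$. Take $x\in Z$ with $\dist(x,p)\leq r/2$. Then $\delta_H(x)=\dist(x,p)=r/2$, and so $x=\exp_p(\pm r\nu/2)$. The function $-\delta_H$ contradicts (N) at $x$. Hence $A\subset\sigma(A)$, and Lemma \ref{lmweb} gives a web. This argument applies to any nonempty compact set $Z$ with property (N).

\medskip
\noindent\emph{Negative curvature.} By \eqref{balls} and Lemma \ref{lmsigma} (i), there is a finite set $A$ of density points of $Z$ such that all the $y_i$ belong to $\sigma(A)$. Let $G=G(A)$. The number $s=\max_Z\dist(\cdot,G)$ is at most $r/10$.

Suppose that $s>0$. Let the maximum be reached at $x\in Z$, let $p\in\overline G$ be a nearest point, and write $x=\exp_p(s\nu)$. For $y\in G\cap B(p,r)$, the segment $]p,y[$ lies in $G$, by Lemma \ref{lmsigma} (iii) and \eqref{hull}. The first variation formula then gives $\ell_{p,\nu}(y)\leq0$. So, for $x'$ near $x$, a shortest segment from $x'$ to $\overline G$ has to meet $H$. If moreover $x'\in Z$, we get
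$$\delta_H(x')\leq\dist(x',G)\leq s=\delta_H(x).$$
This contradicts (N).

Therefore $Z\subset\overline G$, and $A\subset O\cap\sigma(Z)\subset O\cap\sigma(G)\subset G$. Lemma \ref{lmweb} gives a web, and case (c) is proved.

\subsection{Homogeneous manifolds of nonnegative curvature}

Let $\e=r_0/10$, $A=\{\dist(\cdot,Z)\leq\e\}$ and $G=G(A)$. Assume that $U$ contains no web. Then $A\not\subset G$, whereas $G$ contains $Z_\e$ and the balls $B(y_i,r_0)$. So the $1$-Lipschitz function
$$\varphi=\min\big(\dist(\cdot,M\setminus G),r_0\big)$$
satisfies $\min_Z\varphi=\e$ and $\varphi(y_i)=r_0$.

We first check, as in J.~Cheeger and D.~Gromoll \cite{CG}, that $\varphi$ is concave along the geodesics contained in $G\cap Z_{3r}$. It suffices to find, at each point $x$ of this set, a smooth function with nonpositive Hessian at $x$ which touches $\varphi$ from above. If $\varphi(x)=r_0$, we take a constant. Otherwise, let $p\in M\setminus G$ be a nearest point to $x$. As $p\in O$, \eqref{hull} provides a vector $\nu$ which supports $G$ at $p$. The disc $H$ lies in $M\setminus G$. Hence $\varphi\leq\delta_H$, with equality at $x$, and $x$ is on the normal geodesic from $p$. So $\delta_H$ is the required function.

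We now regularize $\varphi$ on the isometry group $\Gamma$, which is a compact Lie group. Let $\chi$ be a smooth probability density on $\Gamma$, carried by isometries which move each point by less than $\e/2$. Set
$$\widetilde\varphi(x)=\int_\Gamma\varphi(\gamma x)\chi(\gamma)\,d\gamma.$$
This function is smooth because $\Gamma$ is transitive, and $|\widetilde\varphi-\varphi|\leq\e/2$. It is concave along the geodesics contained in $\Omega_0=\{\varphi>\e/2\}\cap Z_{2r}$, which is a neighborhood of $Z$. Its minimum $m_0$ on $Z$ is at most $3\e/2$.

Let $x\in Z$ be such that $\widetilde\varphi(x)=m_0$, and take $y_i\in B(x,r/10)$. The segment $[x,y_i]$ lies in $G$, by Lemma \ref{lmsigma} (iii). By concavity $\varphi\geq\e$ on it, so it lies in $\Omega_0$. Since $\widetilde\varphi(y_i)\geq r_0-\e/2>m_0$, the concavity of $\widetilde\varphi$ gives $d\widetilde\varphi(x)\neq0$.

The function $\psi=m_0-\widetilde\varphi$ on $\Omega=\Omega_0\cap\{d\widetilde\varphi\neq0\}$ thus contradicts Proposition \ref{propmax} (ii). This proves case (d).

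\subsection{Surfaces}

Let $d=2$, $G=G(Z)$ and $Y=Z\setminus G$. If $Y$ is empty, Lemma \ref{lmweb} gives a web. We assume that it is not.

\begin{lemma}\label{lmY}
The set $Y$ is a finite union of disjoint simple closed geodesics. Each of them has a neighborhood with Fermi coordinates $(s,y)\in\R/l\Z\times\,]-y_0,y_0[$ in which $G=\{y<0\}$ and $Z\subset\{y\leq0\}$.
\end{lemma}

\begin{proof}
Let $x\in Y$. By \eqref{hull}, some $\nu$ supports $Z\cup G$ at $x$. Take Fermi coordinates $(s,y)$ centered at $x$, along the geodesic normal to $\nu$, with $\partial_y=\nu$ at $x$. Near $x$, we have $Z\subset\{y\leq0\}$ and $G\subset\{y<0\}$.

We claim that $(a,0)\in Z$ for all small $a>0$. If not, consider $f=y+\e(s+s^2)$ on the square $[-a,a]^2$. For small $\e>0$, it is negative at the points of $Z$ on the boundary of the square, and $f(x)=0$. So its maximum over the points of $Z$ in the square is reached at an interior point, where $-2\e a\leq y\leq0$. The Christoffel symbols are $O(|y|)$, so that at this point
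$$\Hess f=2\e\,ds^2+O(\e a).$$
This is positive on $\ker df$ if $a$ is small, which contradicts (N). The case $a<0$ is symmetric.

By \eqref{balls}, $G$ contains a point $y_i\in B(x,r/10)$, and necessarily $\ell_{x,\nu}(y_i)<0$. The open segments from $y_i$ to the points $(a,0)$ lie in $G$, by Lemma \ref{lmsigma} (iii) and \eqref{hull}. They cover the part $\{y<0\}$ of a neighborhood of $x$. Thus $G=\{y<0\}$ and $Y=\{y=0\}$ near $x$. So $Y$ is a compact geodesic submanifold of dimension $1$, with $G$ on exactly one side.
\end{proof}

For a small function $k$ on $\R/l\Z$, let $\kappa(k)$ be the geodesic curvature of the curve $y=k(s)$, counted positively when the curve bends towards increasing $y$.

\begin{lemma}\label{lmk}
For each component of $Y$, there are smooth negative functions $k$, arbitrarily small in $L^\infty$, such that $\kappa(k)>0$ everywhere.
\end{lemma}

\begin{proof}
The differential of $\kappa$ at $0$ is $\partial_s^2+K_g$, where $K_g$ is the Gauss curvature. Its largest eigenvalue $\mu$ is simple, with an eigenfunction $j>0$. We build a smooth family $k_t=tj+O(t^2)$, with $k_0=0$, such that each $\kappa(k_t)$ is positive everywhere, negative everywhere, or identically zero.

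If $\mu\neq0$, take $k_t=tj$, for which $\kappa(k_t)=t\mu j+O(t^2)$. If $\mu=0$, we use the usual foliation by curves of constant curvature (compare \cite{BBN}). The map
$$C^2\times\R\ni(k,a)\longmapsto\Big(\kappa(k)-a,\int kj\Big)\in C^0\times\R$$
has an invertible differential at $(0,0)$. The preimages of $(0,t\int j^2)$ give the family $k_t$. It is smooth in $(s,t)$, because $k_t$ solves an ordinary differential equation whose parameter and initial data are smooth in $t$.

The curves $y=k_t(s)$ foliate a neighborhood of the geodesic. Define $\psi$ there by $\psi(s,k_t(s))=t$, so that $\psi$ has the sign of $y$. For a unit vector $e$ tangent to the leaf $\{\psi=t\}$, we have
$$\Hess\psi(e,e)=-\kappa(k_t)|\nabla\psi|.$$
If $\kappa(k_t)\leq0$ for all small $t\leq0$, this contradicts Proposition \ref{propmax} (ii). So $\kappa(k_t)>0$ for negative values of $t$ arbitrarily close to $0$.
\end{proof}

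We can now finish the proof of case (a). Fix a small $y_1>0$, and let $N$ be the union of the disjoint collars $\{-y_1\leq y\leq0\}$ of the components of $Y$. Let $K$ be the union of $\overline{Z\setminus N}$ and of the curves $\{y=-y_1\}$. By Lemma \ref{lmY}, $K$ is a compact subset of $G$.

Lemma \ref{lmweb} (i) gives a finite set $P\subset Z\cup G$ with $K\cup(P\setminus Z)\subset\sigma(P)$. In particular,
\begin{equation}\label{PK}
K\cup(P\setminus N)\subset\sigma(P).
\end{equation}
We move the points of $P\cap Y$ slightly into $N\setminus Y$. This preserves \eqref{PK}, by Lemma \ref{lmsigma} (i). Next we choose the functions $k$ of Lemma \ref{lmk} so small that the union $N'$ of the annuli $\{-y_1\leq y\leq k(s)\}$ contains $P\cap N$.

Let $A=P\cup N'$, a compact subset of $O$. By \eqref{PK}, the points of $P\setminus N'$ and the curves $\{y=-y_1\}$ are in $\sigma(A)$. So is the interior of $N'$. At a point $x$ of a curve $\{y=k(s)\}$, only the outer normal $\nu$ could support $N'$. But $\kappa(k)>0$, so $\ell_{x,\nu}$ is positive at the nearby points of this curve. Hence $A\subset\sigma(A)$, and Lemma \ref{lmweb} gives a web. Theorem \ref{thmuni} is proved. \qed

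\section{Controllability of the linear equation}\label{scontrol}

We use the propagation results of \cite{DGL}, in the form of \cite[Proposition 4.1 and Corollary 5.1]{La} with $b=0$. Let $\omega$ satisfy Assumption \ref{GCC}.
\begin{itemize}
\item[(P1)] Let $(u_n)$ be bounded in $L^2([0,T]\times M)$. Assume that $u_n$ and $Lu_n$ tend to $0$ in $L^2([0,T],H^{-1})$, and that $u_n\to0$ in $L^2([0,T]\times\omega)$. Then $u_n\to0$ in $L^2_{loc}(]0,T[,L^2)$.
\item[(P2)] If $u$ and $Lu$ belong to $L^2([0,T],H^s)$ and $u=0$ on $[0,T]\times\omega$, then $u\in L^2_{loc}(]0,T[,H^{s+1/2})$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thmcontrol}]
Assume (i), and let $\omega$ be an open neighborhood of $\Sigma$. It satisfies Assumption \ref{GCC}: otherwise, a limit of longer and longer geodesics would be a complete geodesic avoiding $\omega$. By duality, (ii) amounts to the estimate
$$\|u(0)\|_{L^2(M)}\leq C\|u\|_{L^2([0,T]\times\omega)}$$
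for the solutions of $Lu=\overline Vu$. This equation is well posed in every $H^s$, in both time directions.

If the estimate fails, there are solutions $u_n$ with $\|u_n(0)\|_{L^2}=1$ which tend to $0$ in $L^2([0,T]\times\omega)$. We may assume that $u_n(0)$ converges weakly. The solution $u$ issued from the limit vanishes on $[0,T]\times\omega$. Applying (P2) and well-posedness twice gives $u\in C([0,T],H^1)$. Its spatial support lies in the open set $M\setminus\Sigma$, which contains no web. So $u=0$ by Theorem \ref{thmuni}.

Therefore $u_n(t)\rightharpoonup0$ for every $t$, and both $u_n$ and $\overline Vu_n$ tend to $0$ in $L^2([0,T],H^{-1})$. By (P1), $u_n\to0$ in $L^2_{loc}(]0,T[,L^2)$. This is impossible, since $\|u_n(t)\|_{L^2}\geq c$ by Gronwall's lemma.

Conversely, suppose that a web avoids $\Sigma$. Let $u,V,K$ be given by Theorem \ref{thmnon} for $U=M\setminus\Sigma$, and let $\omega=M\setminus K$. Every solution of $Lv=\overline Vv+\mathbf 1_\omega f$ satisfies
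\begin{equation}\label{conserved}
\frac d{dt}\int_Mv\,\overline u=-i\int_\omega f\,\overline u=0.
\end{equation}
Since $u(T)\neq0$, even approximate controllability fails, for every $T$.
\end{proof}

\section{Link with the geometric control assumption}

\begin{proof}[Proof of Theorem \ref{thmlink}]
(i) Let $r$ be arbitrarily small. By Lemma \ref{lmsigma}, there is a finite set $P$ with $\sigma(P)=M$. We move its points slightly so that no three of them lie on a geodesic of length $3r$. Joining the pairs at distance less than $r$, we get a web $W$.

No geodesic of length $r$ is contained in $W$. Indeed, it would share an arc with some edge. Being longer, it would go past an endpoint of this edge, and then share an arc with a second edge. This would put three vertices on a geodesic of length $3r$.

By compactness, if $\e$ is small, all geodesics of length $r$ meet $\omega=\{\dist(\cdot,W)>\e\}$. The volume of $M\setminus\omega$ tends to $0$ with $\e$. Theorem \ref{thmnon} with $U=W_\e$ shows that Assumption \ref{UC} fails. Identity \eqref{conserved} gives the lack of controllability.

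(ii) Suppose that an open neighborhood $\omega'$ of $\overline\omega$ violates Assumption \ref{GCC}. The union $Z$ of the complete geodesics which avoid $\omega'$ is then compact and nonempty. It has property (N), as one sees by restricting $f$ to one of these geodesics through $x$. By Section \ref{scurv}, its neighborhood $M\setminus\overline\omega$ contains a web. By Theorem \ref{thmnon}, $\omega$ violates Assumption \ref{UC}.
\end{proof}

\appendix
\section{A Carleman estimate for weakly convex level sets}

The weak pseudoconvexity of \cite{MOR,La} also restricts the mixed normal and tangential second derivatives of the weight. This restriction may fail for the foliation of Lemma \ref{lmk}. We remove it by using the Rellich multiplier attached to $\nabla\psi/|\nabla\psi|^2$ instead of $\nabla\psi$. Quadratic forms are extended to complex vectors as Hermitian forms.

\begin{prop}\label{carleman}
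Let $\Omega'\Subset\Omega$ be open subsets of $M$, and let $\psi\in C^\infty(\Omega)$ be real, without critical point. There exist $\lambda>0$ and a smooth field of quadratic forms $\mathcal Q$ on $\Omega$ with the following properties.
\begin{itemize}
\item[(i)] At each point of $\Omega'$ where $\Hess\psi$ is nonnegative (resp.\ positive definite) on $\ker d\psi$, the form $\mathcal Q$ is nonnegative (resp.\ positive definite).
\item[(ii)] Let $\phi=e^{\lambda\psi(x)}+\theta(t)$, with $\theta\in C^\infty(\R)$ real. There are $c,C,\tau_0>0$ such that
$$c\tau^3\|v\|_{L^2}^2+\tau\iint\mathcal Q(\nabla v)\leq C\|e^{\tau\phi}Lq\|_{L^2}^2,\qquad v=e^{\tau\phi}q,$$
for all $\tau\geq\tau_0$ and all $q\in L^2H^1$, compactly supported in $]0,T[\times\Omega'$, with $Lq\in L^2$.
\end{itemize}
\end{prop}

\begin{proof}
Set $\Phi=e^{\lambda\psi}$, $X=\nabla\Phi/|\nabla\psi|^2$ and $\mathcal Q(\xi)=\nabla_\xi X\cdot\xi$. Write $\xi=\xi'+sn$, where $n=\nabla\psi/|\nabla\psi|$ and $\xi'\perp n$. In the computation of $\mathcal Q$, the terms in $\Hess\psi(\xi',n)$ cancel, and we find
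$$\mathcal Q(\xi)=\frac{\lambda\Phi}{|\nabla\psi|^2}\Big(\Hess\psi(\xi',\xi')+s^2\big(\lambda|\nabla\psi|^2-\Hess\psi(n,n)\big)\Big).$$
We also have
$$X|\nabla\Phi|^2=2\lambda^3\Phi^3\big(\lambda|\nabla\psi|^2+\Hess\psi(n,n)\big).$$
For $\lambda$ large, (i) holds and $X|\nabla\Phi|^2\geq c$ on $\Omega'$.

In (ii), we may assume that $q$ is smooth. Indeed, convolution in time and $e^{\e\Delta}$ commute with $L$, and a fixed cut-off restores the compact support. We have $e^{\tau\phi}Lq=P_1v-\tau P_2v$, where
$$P_1=i\partial_t+\Delta+\tau^2|\nabla\Phi|^2,\qquad P_2=2|\nabla\psi|^2X+\Delta\Phi+i\theta'.$$
The operator $B=2X+\dive X$ is skew-symmetric and commutes with $i\partial_t$. So $\Re(i\partial_tv,Bv)=0$, and integration by parts gives
$$-\Re(P_1v,Bv)=\iint2\mathcal Q(\nabla v)+\Big(\tau^2X|\nabla\Phi|^2-\tfrac12\Delta\dive X\Big)|v|^2.$$
The first order parts of $P_2$ and $B$ are positive multiples of each other. Hence
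$$\Re(P_2v,Bv)\geq c\|Xv\|_{L^2}^2-C\|v\|_{L^2}^2.$$
For large $\tau$, we obtain
$$c\tau^2\|v\|_{L^2}^2+c\tau\|Xv\|_{L^2}^2+2\iint\mathcal Q(\nabla v)\leq C\|e^{\tau\phi}Lq\|_{L^2}\big(\|Xv\|_{L^2}+\|v\|_{L^2}\big).$$
The right hand side is at most $\frac{c\tau}2(\|Xv\|_{L^2}^2+\|v\|_{L^2}^2)+C\tau^{-1}\|e^{\tau\phi}Lq\|_{L^2}^2$. We absorb the first term and multiply by $\tau/2$.
\end{proof}

\end{document}
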